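\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Non-ergodic Rate of Convex Proximal Inertial Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Qiao and Li showed that the objective error of proximal inertial gradient descent is $O(1/k)$ at the last iterate when the objective is convex and coercive. We give a shorter, self-contained proof. One inequality is evaluated at two points. At the current iterate it shows that the usual energy of the method is non-increasing, and at a minimizer it shows that the same energy is summable. No modified Lyapunov function, error bound or nonlinear recursion is needed. The argument also proves more: coercivity is replaced by the existence of a minimizer, the inertial parameters need no positive lower bound, the constant is explicit in the initial data, and the rate improves to $o(1/k)$.
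\end{abstract}

\begin{IEEEkeywords}
Proximal inertial gradient descent; Heavy-ball method; Last-iterate convergence; Summable energy
\end{IEEEkeywords}

\section{Introduction}
We consider the convex composite problem
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^n}\{F(x):=f(x)+g(x)\},
\end{equation}
in which $f$ has an $L$-Lipschitz gradient and $g$ may be nonsmooth. Starting from $x^{-1}$ and $x^0$, proximal inertial gradient descent (PIGD) computes
\begin{equation}\label{scheme}
x^{k+1}=\mathbf{prox}_{\gamma_k g}[x^k-\gamma_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})]
\end{equation}
with stepsizes $\gamma_k$ and inertial parameters $\beta_k$. This is the iPiano algorithm of \cite{ipiano}; for $g\equiv0$ it is Polyak's heavy-ball method \cite{polyak}.

The main theorem of Sun, Qiao and Li \cite[Theorem 1]{sql} reads as follows. Let $F$ be coercive, let $\{\beta_k\}$ be non-increasing with $0<\inf_k\beta_k\le\beta_0<1$, and let $\gamma_k=2(1-\beta_k)c/L$ with $0<c<1$. Then
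\[
F(x^k)-\min F=O(1/k).
\]
The obstacle is that, with inertia, neither the objective value nor the distance to a minimizer has to decrease. We show that the telescoping proof for the method without inertia nevertheless carries over, once the objective is replaced by the energy.

\subsection{Interpretation by Dynamical Systems}
For $g\equiv0$, scheme \eqref{scheme} is modeled by the damped motion
\begin{equation}\label{ode}
\ddot x(t)+\alpha\dot x(t)+\nabla f(x(t))=0,\qquad\alpha>0,
\end{equation}
whose energy $E(t)$ is non-increasing. In \cite{sql} a rate is obtained from an inequality $E^2\le-C\dot E$. This fails whenever the particle is momentarily at rest away from a minimizer. Accordingly, \cite{sql} adds a constraint $\|\ddot x\|\le\theta\|\dot x\|$ to \eqref{ode}, and modifies the energy in discrete time. We use instead the integrated bound $\int_0^\infty E<\infty$, which such moments of rest do not disturb.

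\subsection{Related Works}
The only earlier proofs of the theorem that we know are the one in \cite{sql} and its version for $g\equiv0$ in \cite{aaai}. Both take five steps:
\begin{enumerate}
\item a descent inequality for the energy;
\item the passage to a second Lyapunov function $\xi_k$;
\item a bound on $\xi_{k+1}^2$ in terms of $\xi_k-\xi_{k+1}$ and the distance to the solution set;
\item boundedness of the iterates, from coercivity;
\item a lemma on the recursion $\xi_{k+1}^2\le C(\xi_k-\xi_{k+1})$, which \cite{sql} takes from \cite{beck}.
\end{enumerate}
For non-coercive $F$, two more lemmas give the rate in \cite[Theorem 2]{sql} when $\beta_k=(k+1)^{-\theta}$ with $\theta>1$.

For $g\equiv0$ and constant parameters, Ghadimi, Feyzmahdavian and Johansson \cite{gfj} bound $\sum_k(f(x^k)-\min f)$ and deduce an ergodic rate. In that special case, their bound combined with the descent of the energy would already give the last-iterate rate. Johnstone and Moulin \cite{jm} prove convergence of the iterates, without coercivity, for a family of schemes containing ours. They expect an $o(1/k)$ objective rate but do not prove it (footnote 2 of the arXiv version). Upadhyaya et al.\ \cite{ubtg} obtain duality gap convergence for proximal heavy-ball methods with fixed parameters by semidefinite programming.

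Our tools are classical. The energy and its descent are in \cite{ipiano}. Evaluating a proximal gradient inequality at the current iterate and at a minimizer is the device of Beck and Teboulle \cite{bt}. The second-order inequality for the squared distance to a minimizer is due to Alvarez \cite{alvarez} and Alvarez and Attouch \cite{aa}. Attouch and Peypouquet \cite{ap16} and Attouch and Cabot \cite{ac} derive little-$o$ rates from summability estimates, for methods that take the gradient at the extrapolated point. Davis and Yin \cite{dy} use systematically the fact that a monotone summable sequence is $o(1/k)$. Our contribution is to combine these tools into a short proof for \eqref{scheme}, with nonsmooth $g$ and varying parameters.

\subsection{Contribution and Organization}
1. \textbf{A simpler proof:} We do the computation of step 1 with an arbitrary comparison point, which takes no extra work. Steps 2--5 are then replaced by expanding two squares and summing. We use only the subgradient inequality, the quadratic upper bound for $f$, and the optimality condition of the proximal map.

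2. \textbf{A stronger statement:} The proof gives an explicit $O(1/k)$ bound and the rate $o(1/k)$ whenever a minimizer exists. It covers Theorems 1 and 2 of \cite{sql} together, and the linear rate in Theorem 3 of \cite{sql} follows in a few lines.

Section II explains the idea in continuous time and states a summation lemma. Section III states the rates, and Section IV concludes. Appendices A--C contain the whole proof of the main theorem, and Appendix D derives the linear rate.

\section{Dynamical Motivation and a Technical Lemma}
\subsection{Energy of the Heavy-ball System}
The following computation, which goes back in essence to \cite{alvarez}, serves only as a guide. Let $x(t)$ solve \eqref{ode}, let $x^*$ minimize $f$, and put
\[
E:=f(x)-\min f+\tfrac12\|\dot x\|^2,\qquad r:=\|x-x^*\|^2.
\]
Differentiation and the convexity of $f$ give
\begin{equation}\label{cont}
\dot E=-\alpha\|\dot x\|^2,\qquad \ddot r+\alpha\dot r+2E\le3\|\dot x\|^2.
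\end{equation}
By the first relation, $\|\dot x\|^2$ is integrable. By the second, $\dot r+\alpha r+2\int_0^tE$ is then bounded above. If $\int_0^\infty E$ were infinite, $\dot r$ would tend to $-\infty$, contradicting $r\ge0$. So $E$ is integrable and non-increasing, and $E(t)=o(1/t)$.

\subsection{Technical Lemma}
In discrete time, the integration becomes a summation by parts. Related lemmas appear in \cite{aa} and \cite[Lemma A.7]{ap17}.

\begin{lemma}\label{sum}
Let $\{\beta_k\}_{k\ge0}\subseteq[0,1)$ be non-increasing. Let $\{r_k\}_{k\ge-1}$, $\{w_k\}_{k\ge0}$ and $\{e_k\}_{k\ge0}$ be nonnegative, with $\sum_k e_k<\infty$ and
\begin{equation}\label{rec}
r_{k+1}-r_k+w_k\le\beta_k(r_k-r_{k-1})+e_k,\qquad k\ge0.
\end{equation}
Then
\[
\sum_{k\ge0}w_k\le R:=\frac{r_0+\sum_{k\ge0}e_k}{1-\beta_0}.
\]
\end{lemma}

\section{Convergence Rates}
We work under two assumptions.

\textbf{A1}: $f:\mathbb{R}^n\to\mathbb{R}$ is convex with an $L$-Lipschitz gradient, $L>0$; $g$ is proper, closed and convex; and $F$ has a minimizer $x^*$.

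\textbf{A2}: $\{\beta_k\}_{k\ge0}\subseteq[0,1)$ is non-increasing, and $\gamma_k=2(1-\beta_k)c/L$ for a fixed $c\in(0,1)$.

The point $x^{-1}$ is arbitrary. We take $x^0\in\operatorname{dom}g$; otherwise one starts counting at $x^1$, which always lies in $\operatorname{dom}g$. By \textbf{A2}, $\gamma_k$ is non-decreasing, $\beta_k/\gamma_k$ is non-increasing, and
\begin{equation}\label{mu}
\mu:=\frac{1-\beta_k}{\gamma_k}-\frac L2=\frac{(1-c)L}{2c}>0
\end{equation}
does not depend on $k$. Write $d^k:=x^k-x^{k-1}$ and define the energy
\[
E_k:=F(x^k)-\min F+\frac{\beta_k}{2\gamma_k}\|d^k\|^2\ge0.
\]
The next inequality is all that we need to know about the algorithm.

\begin{lemma}\label{step}
Let \textbf{A1} and \textbf{A2} hold and let $\{x^k\}$ follow \eqref{scheme}. For every $k\ge0$ and $u\in\operatorname{dom}g$,
\begin{align}\label{key}
E_{k+1}+\mu\|d^{k+1}\|^2&\le F(u)-\min F+\frac{\beta_k}{2\gamma_k}\|d^k\|^2\nonumber\\
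&\quad+\frac1{\gamma_k}\langle\beta_kd^k-d^{k+1},x^k-u\rangle.
\end{align}
\end{lemma}

The choices $u=x^k$ and $u=x^*$ give the discrete forms of the two relations in \eqref{cont}.

\subsection{Sublinear Rate under General Convexity}
\begin{theorem}\label{main}
Under the conditions of Lemma \ref{step}, $\{E_k\}$ is non-increasing and
\begin{equation}\label{total}
\sum_{k\ge1}E_k\le C:=\frac{\|x^0-x^*\|^2+3(\|d^0\|^2+E_0/\mu)}{2\gamma_0(1-\beta_0)}.
\end{equation}
Consequently,
\[
F(x^k)-\min F\le\frac Ck\quad\text{for all }k\ge1,
\]
and $F(x^k)-\min F=o(1/k)$.
\end{theorem}

A proper, closed, coercive function on $\mathbb{R}^n$ attains its minimum, so Theorem \ref{main} contains \cite[Theorem 1]{sql} for its whole range of parameters. It also contains \cite[Theorem 2]{sql}, whose schedule $\beta_k=(k+1)^{-\theta}$ is decreasing and lies in $[0,1)$ from $k=1$ on. For the scheme and parameters considered here, it confirms the rate expected in \cite{jm}.

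\subsection{Linear Rate under Optimal Strong Convexity}
Let $\overline x$ be the minimizer of $F$ nearest to $x$. The optimal strong convexity condition of \cite{sql}, also called quadratic growth, asks that for some $\nu>0$ and all $x$,
\begin{equation}\label{growth}
F(x)-\min F\ge\nu\|x-\overline x\|^2.
\end{equation}
Since $C$ depends only on the initial data and parameters, \eqref{total} can be applied afresh at every iterate. This recovers \cite[Theorem 3]{sql}.

\begin{theorem}\label{linear}
If the conditions of Lemma \ref{step} and \eqref{growth} hold, then $F(x^k)-\min F=O(\omega^k)$ for some $\omega\in(0,1)$.
\end{theorem}

\section{Conclusion}
The non-ergodic rate of PIGD holds because its usual energy is both monotone and summable, and one inequality gives both facts. Neither coercivity nor a positive lower bound on the inertia is needed. The cyclic and stochastic coordinate algorithms also studied in \cite{sql} are not treated here.

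\appendices
\section{Proof of Lemma \ref{sum}}
Sum \eqref{rec} over $0\le k\le K$ and discard the term $-\beta_0r_{-1}\le0$:
\begin{align*}
r_{K+1}+\sum_{k=0}^Kw_k&\le(1-\beta_0)R\\
&\quad+\beta_Kr_K+\sum_{k=0}^{K-1}(\beta_k-\beta_{k+1})r_k.
\end{align*}
The right side is a convex combination of $R,r_0,\dots,r_K$. Since $r_0\le R$, induction gives $r_k\le R$ for all $k\ge0$. Hence $\sum_{k=0}^Kw_k\le R$ for every $K$. \hfill$\square$

\section{Proof of Lemma \ref{step}}
Put $p:=(\beta_kd^k-d^{k+1})/\gamma_k$. The optimality condition of \eqref{scheme} is $p-\nabla f(x^k)\in\partial g(x^{k+1})$. This inclusion, the smoothness of $f$ and the convexity of $f$ give, respectively,
\begin{align*}
g(x^{k+1})&\le g(u)+\langle p-\nabla f(x^k),x^{k+1}-u\rangle,\\
f(x^{k+1})&\le f(x^k)+\langle\nabla f(x^k),d^{k+1}\rangle+\tfrac L2\|d^{k+1}\|^2,\\
f(x^k)&\le f(u)+\langle\nabla f(x^k),x^k-u\rangle.
\end{align*}
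When these are added, the gradients cancel:
\begin{align*}
F(x^{k+1})&\le F(u)+\langle p,x^k-u\rangle\\
&\quad+\langle p,d^{k+1}\rangle+\tfrac L2\|d^{k+1}\|^2.
\end{align*}
By $2\langle d^k,d^{k+1}\rangle\le\|d^k\|^2+\|d^{k+1}\|^2$ and \eqref{mu}, the last two terms add up to at most
\[
\frac{\beta_k}{2\gamma_k}\|d^k\|^2-\Big(\frac{\beta_k}{2\gamma_k}+\mu\Big)\|d^{k+1}\|^2.
\]
As $\beta_{k+1}/\gamma_{k+1}\le\beta_k/\gamma_k$, inequality \eqref{key} follows. \hfill$\square$

\section{Proof of Theorem \ref{main}}
Taking $u=x^k$ in \eqref{key} gives
\begin{equation}\label{descent}
E_{k+1}+\mu\|d^{k+1}\|^2\le E_k.
\end{equation}
So $\{E_k\}$ is non-increasing and $\sum_{k\ge0}\|d^k\|^2\le\|d^0\|^2+E_0/\mu$.

Now let $r_k:=\|x^k-x^*\|^2$. Expanding $r_{k-1}$ and $r_{k+1}$ around $x^k$ gives
\begin{align*}
2\langle d^k,x^k-x^*\rangle&=r_k-r_{k-1}+\|d^k\|^2,\\
2\langle d^{k+1},x^k-x^*\rangle&=r_{k+1}-r_k-\|d^{k+1}\|^2.
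\end{align*}
Take $u=x^*$ in \eqref{key}, drop $\mu\|d^{k+1}\|^2$, and multiply by $2\gamma_k$. With these identities, $\gamma_k\ge\gamma_0$ and $\beta_k\le1$, we get
\begin{align*}
r_{k+1}-r_k+2\gamma_0E_{k+1}&\le\beta_k(r_k-r_{k-1})\\
&\quad+2\|d^k\|^2+\|d^{k+1}\|^2.
\end{align*}
Lemma \ref{sum}, with $w_k=2\gamma_0E_{k+1}$ and $e_k=2\|d^k\|^2+\|d^{k+1}\|^2$, yields \eqref{total}. By monotonicity,
\[
F(x^k)-\min F\le E_k\le\frac1k\sum_{j=1}^kE_j\le\frac Ck,
\]
and likewise $kE_k\le2\sum_{j>k/2}E_j\to0$. \hfill$\square$

\section{Proof of Theorem \ref{linear}}
Fix $k\ge1$. By \eqref{growth} and \eqref{descent},
\[
\|x^k-\overline{x^k}\|^2\le\frac{E_{k-1}}\nu,\qquad\|d^k\|^2+\frac{E_k}\mu\le\frac{E_{k-1}}\mu.
\]
Apply \eqref{total} to the run that starts from $(x^{k-1},x^k)$, with $x^*=\overline{x^k}$. Since $\gamma_k(1-\beta_k)\ge\gamma_0(1-\beta_0)$,
\[
\sum_{j>k}E_j\le\ell E_{k-1},\qquad\ell:=\frac{1/\nu+3/\mu}{2\gamma_0(1-\beta_0)}.
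\]
For $N:=\lceil2\ell\rceil$ the left side is at least $NE_{k+N}$, so $E_{k+N}\le E_{k-1}/2$. The non-increasing sequence $\{E_k\}$ is thus at least halved every $N+1$ steps, and the claim holds with $\omega=2^{-1/(N+1)}$. \hfill$\square$

\end{document}
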